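# Global Convergence of Noise-Free Kernel Particle Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent of particles on the Maximum Mean Discrepancy (MMD), or on the kernel-regularized $\chi^2$-divergence (DrMMD), is a basic way to approximate a distribution known through samples. For smooth kernels, existing guarantees are local, assume regularity along the trajectory, or add noise. We prove global guarantees on the torus for the unmodified algorithm, with $N$ particles, $n$ samples and $T$ steps. With a Gaussian kernel of small bandwidth, MMD descent approximates every bounded Sobolev density with complexity polynomial in the inverse accuracy. For smooth positive targets and Matérn kernels, MMD and DrMMD descent have error $O(1/T+1/N+1/n)$ once the bandwidth or the regularization is below a fixed threshold. Gaussian kernels satisfy the same bound up to a term smaller than every power of the bandwidth. Some condition on the bandwidth is necessary: for each Gaussian bandwidth, we construct a smooth positive target on which MMD descent fails with arbitrarily many particles.

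## 1 Introduction

Kernel particle descent moves a cloud of points along the gradient of a witness function which compares the cloud with a target sample. The method was analysed for the MMD by Arbel et al. (2019), and was extended to regularized $f$-divergences by Glaser et al. (2021) and Chen et al. (2025a). It also describes the training of the centres of a radial basis function network.

The objective is not convex in the positions, and two questions have remained open for smooth kernels. Does the descent reach the target from a generic initialization, without added noise? If so, do polynomially many particles suffice? The usual analysis couples the particles with a mean-field flow, at a cost exponential in time. Avoiding saddle points qualitatively is not enough either, because gradient descent can take exponential time to leave them (Du et al., 2017).

**Contributions.** We answer both questions on the torus.

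For the Gaussian MMD, every bounded density with a square-integrable gradient is reached to accuracy $\epsilon$ using $\epsilon^{-O(d)}$ particles, samples and steps (Theorem 3.1). The target may vanish or have disconnected support.

For smooth positive targets, we treat the whole DrMMD family at fixed hyperparameters. We show that every local minimum is accurate (Theorem 4.2), and that the last iterate satisfies a bound with no growth in time (Theorem 4.3). To our knowledge, these are the first such guarantees with no assumption on the trajectory.

Finally, we show that a Gaussian bandwidth chosen independently of the target cannot guarantee convergence in any dimension $d\ge2$ (Theorem 5.1).

The positive results rest on the trace of the Hessian. At an inaccurate configuration with a small gradient, this trace is negative and of order $N$. The descent map then expands volume, which it can only do for a limited time on a compact space.

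**Related Work.** Arbel et al. (2019) prove convergence when a negative Sobolev distance stays bounded along the flow, or when noise of a suitable level is injected. For DrMMD, Chen et al. (2025a) prove convergence up to a barrier, assuming a Poincaré inequality and regularity of the density ratio at all times. Both finite-particle bounds grow exponentially with the horizon. Chen et al. (2025b) use noisy descent to compute stationary MMD points, and show that their integration error vanishes faster than the MMD. Tian et al. (2026) study a Sobolev-regularized objective.

The closest unconditional results are those of Chizat et al. (2026), for mean-field flows with Riesz kernels on the torus. They obtain global convergence in the Coulomb case and local convergence for smoother kernels. Non-smooth kernels are also studied by Boufadène and Vialard (2025) and Rosenzweig et al. (2026).

As the bandwidth vanishes, the dynamics approximate a porous medium equation (Oelschläger, 1990; Lions and Mas-Gallic, 2001; Carrillo et al., 2019). This limit yields convergence for concave or log-concave targets (Javanmard et al., 2020; Craig et al., 2023). From this literature we take the use of entropy to bound a gradient norm, together with mollifier commutator estimates.

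We take the idea of tracking the entropy of the joint law of all particles from the analysis of Stein variational gradient descent by Banerjee et al. (2025). Our sampling estimate extends the witness concentration bounds of Chen et al. (2025a) and Ribero et al. (2026) by one derivative, uniformly over particle configurations.

Section 2 defines the algorithm. Sections 3 and 4 state the guarantees, and Section 5 gives the counterexample. All proofs are in the supplementary material.

**Notation.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure, and $\|\cdot\|_p$ is the associated $L^p$ norm. For $\xi\in\mathbb Z^d$, let $e_\xi(x)=e^{i\xi\cdot x}$ and $\hat\nu(\xi)=\int e_{-\xi}\,d\nu$. The projection onto frequencies $|\xi|\le M$ is $\Pi_M$. Squared norms of vector fields are summed over components. The relation $a\lesssim b$ means $a\le Cb$, with the dependence of $C$ specified in each result.

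## 2 Descending a Regularized Divergence With Particles

We consider the Gaussian and Matérn kernels $k(x-y)$ with bandwidth $\sigma\in(0,1]$, given by
$$\hat k(\xi)=e^{-\sigma^2|\xi|^2}\qquad\text{and}\qquad \hat k(\xi)=(1+\sigma^2|\xi|^2)^{-s},\quad s>d/2+1 .$$
The RKHS norm is $\|u\|_{\mathcal H}^2=\sum_\xi|\hat u|^2/\hat k$. For a signed measure, let $\|\nu\|_k^2=\sum_\xi\hat k|\hat\nu|^2$, so that $\mathrm{MMD}(P,Q)=\|P-Q\|_k$.

Fix a target $Q$ and $\lambda\in(0,1]$, and put $\kappa=1-\lambda$. Define
$$\|u\|_\lambda^2=\kappa\int u^2dQ+\lambda\|u\|_{\mathcal H}^2,\qquad D(P)=\sup_{u\in\mathcal H}\Big\{2\int u\,d(P-Q)-\|u\|_\lambda^2\Big\}.$$
The maximizer $h=h_P$ is the witness function. For $\lambda=1$, $D$ is the squared MMD. For $\lambda<1$, it is DrMMD with regularization $\lambda/\kappa$, and $1+\kappa h$ is a regularized estimate of $dP/dQ$.

Let $\widetilde Q$ be the empirical measure of $n$ i.i.d. draws from $Q$, and define $\widetilde D$ and $\widetilde h$ with $\widetilde Q$ in place of $Q$. We allow $n=\infty$, meaning $\widetilde Q=Q$. The algorithm is
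$$x_i^{t+1}=x_i^t-\gamma\nabla\widetilde h_{P_t}(x_i^t),\qquad P_t=\frac1N\sum_{i=1}^N\delta_{x_i^t}. \tag{1}$$
This is gradient descent on $U(x_1,\dots,x_N)=\frac N2\widetilde D\big(\frac1N\sum_i\delta_{x_i}\big)$. The hyperparameters enter our bounds through
$$\Lambda=\frac1\lambda\sum_\xi(1+|\xi|^2)\hat k(\xi)\asymp\frac{1}{\lambda\sigma^{d+2}},\qquad \Lambda\ge1 .$$

**Assumption 2.1.** The step size satisfies $0<\gamma\le\Lambda^{-3/2}/100$, and $\gamma T\ge1$. The initial particles are i.i.d. with a density $p_0\in L^2$, independently of $\widetilde Q$.

Write $\widetilde I(P)=\int|\nabla\widetilde h_P|^2dP$ and $\mathbb A[F]=\frac1T\sum_{t<T}\mathbb E\,F(P_t)$. For a smooth positive density $g$, let $L_gu=-\Delta u-\nabla\log g\cdot\nabla u$. The next lemma contains everything we need about the dynamics.

**Lemma 2.1 (Energy and entropy dissipation).** Under Assumption 2.1, every trajectory satisfies
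$$\widetilde D(P_{t+1})\le\widetilde D(P_t)-\gamma\widetilde I(P_t). \tag{2}$$
Moreover, with $C_g$ depending only on $g$,
$$\mathbb A\Big[\int L_g\widetilde h\,dP\Big]\le\frac{\mathrm{KL}(p_0\|g)}{\gamma T}+\frac{2\Lambda}N+2\gamma\Lambda\,\mathbb A\big[\lambda\|\nabla\widetilde h\|_{\mathcal H}^2\big]+C_g\,\mathbb A[\widetilde I]. \tag{3}$$

## 3 Reaching Any Bounded Sobolev Density

Let $\varphi_\ell$ be the periodized $\mathcal N(0,\ell^2\mathrm{Id})$ density, so that the Gaussian kernel is $\varphi_\sigma*\varphi_\sigma$.

**Theorem 3.1 (Polynomial complexity).** Take the Gaussian kernel and $\lambda=1$. Suppose $Q$ has a density $q$ with $q\in L^\infty$ and $\nabla q\in L^2$. Under Assumption 2.1, if $N,n\ge\Lambda$, then
$$\mathbb E\,\|\varphi_\sigma*P_T-q\|_2^2\lesssim\Big(\sigma+\frac1{\gamma T}\Big)^{1/6}.$$
The constant depends only on $d$ and, polynomially, on $\|q\|_\infty$, $\|\nabla q\|_2$ and $\|p_0\|_2$.

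Since $W_1(P_T,Q)\lesssim\sigma+\|\varphi_\sigma*P_T-q\|_2$, an expected Wasserstein error $\epsilon$ is reached with $N,n,T=\epsilon^{-O(d)}$. The exponent must be linear in $d$, because every $N$-point measure is at distance $\gtrsim N^{-1/d}$ from a bounded density. No isoperimetric constant of the target appears in the bound.

## 4 Reaching Smooth Targets at the Parametric Rate

We now keep the hyperparameters fixed and allow every $\lambda\in(0,1]$.

**Assumption 4.1.** The target has a positive density $q\in C^\infty(\mathbb T^d)$. For the Matérn kernel, set $\varepsilon=0$. For the Gaussian kernel, fix any $m\ge1$ and set $\varepsilon=\sigma^m/\lambda$.

Unless stated otherwise, constants in this section depend only on $d$, $q$, and $s$ or $m$. For a probability measure $P$ with witness $h$, let
$$G=\|\nabla h\|_\lambda^2,\qquad I=\int|\nabla h|^2dP,\qquad S=\int L_qh\,dP .$$

**Lemma 4.1 (Landscape inequality).** Under Assumption 4.1, there are $c_0,C>0$ such that, whenever $\lambda\sigma^2\le c_0$, every probability measure $P$ satisfies
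$$D+G\le 8S+C(I+\varepsilon^2).$$

The condition $\lambda\sigma^2\le c_0$ covers both the MMD at a small bandwidth and DrMMD at a small regularization. The inequality holds for atomic measures, so it applies directly to the particles.

**Theorem 4.2 (Accuracy of local minima).** Under Assumption 4.1, let $\lambda\sigma^2\le c_0$. The empirical measure $P$ of any configuration with $\nabla U=0$ and $\Delta U\ge0$, and hence of any local minimum, satisfies
$$D(P)\lesssim\frac\Lambda N+\frac{\Lambda^4}n+\varepsilon^2 .$$
For the Matérn kernel with $n=\infty$, every $f\in C^\infty$ also satisfies $|\int f\,d(P-Q)|\le C_f/N$, where $C_f$ does not depend on $N$ or on the configuration.

Thus, in the Matérn case with a known target, local minima integrate smooth functions at the square of the Monte Carlo rate.

**Theorem 4.3 (Non-asymptotic convergence).** Under Assumptions 2.1 and 4.1, let $\lambda\sigma^2\le c_0$. With a constant depending also on $\|p_0\|_2$,
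$$\mathbb E\,D(P_T)\lesssim\frac1{\gamma T}+\frac\Lambda N+\frac{\Lambda^4}n+\varepsilon^2 .$$

The same bound holds for $\mathrm{MMD}^2(P_T,Q)$, since $\|u\|_\lambda^2\le\|q\|_\infty\|u\|_{\mathcal H}^2$. For a fixed Matérn kernel and a constant step size, taking $N,T\asymp n$ gives a squared MMD of order $1/n$. This is the order attained by the sample itself.

## 5 Failure at a Fixed Gaussian Bandwidth

For the MMD, both preceding sections require the bandwidth to be small relative to the target. This requirement cannot be dropped.

**Theorem 5.1 (Stable spurious minima).** Let $d\ge2$, $\lambda=1$ and $n=\infty$, and take the Gaussian kernel with any $\sigma\in(0,1]$. There exist a target $Q$ with a smooth positive density, a non-empty weakly open set $\mathcal O$ of probability measures, and $c>0$ with the following property. For every $N$, every $\gamma\le\Lambda^{-3/2}/100$ and every initialization with $P_0\in\mathcal O$,
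$$\mathrm{MMD}(P_t,Q)\ge c\qquad\text{for all }t.$$

The set $\mathcal O$ contains a smooth positive density $p_0$. Particles drawn from it therefore fail with probability tending to one as $N\to\infty$.

## 6 Conclusion

On the torus, MMD and DrMMD descent need neither noise nor exponentially many particles, provided the kernel resolves the target. Without that proviso, Gaussian MMD descent can fail. The constants in Section 4 come from a compactness argument and are not explicit. We do not know whether the Gaussian term $\varepsilon^2$ can be removed for a fixed target. Unbounded domains and non-quadratic $f$-divergences are not covered.

# Supplementary Material

Appendix A collects elementary facts about the witness function and the Hessian. Appendix B proves the results in the order in which they were stated.

## A Background

### A.1 Witness Function

The facts below hold for any target, including $\widetilde Q$. The witness is characterized by
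$$\langle h,u\rangle_\lambda=\int u\,d(P-Q)\qquad\text{for all }u\in\mathcal H. \tag{4}$$
Hence $D=\|h\|_\lambda^2$ and $\langle h,1\rangle_\lambda=0$. Testing (4) on Fourier modes gives
$$P=(1+\kappa h)Q+r,\qquad\text{where }\ \hat k\,\hat r=\lambda\hat h. \tag{5}$$

By Cauchy–Schwarz, $|\int u\,d\nu|\le\|u\|_{\mathcal H}\|\nu\|_k$ and $\|u\|_\infty^2\le\Lambda\|u\|_\lambda^2$. Also $D\le2\|h\|_\infty$ by (4), and $\|r\|_{\mathrm{TV}}\le2+\sqrt D$ by (5). Therefore
$$D\le4\Lambda,\qquad\|r\|_{\mathrm{TV}}\le4\sqrt\Lambda,\qquad\sum_\xi(1+|\xi|^2)|\hat h(\xi)|\le4\Lambda^{3/2}. \tag{6}$$
Call $u$ *admissible* if $\sum(1+|\xi|^2)|\hat u|<\infty$ and its first derivatives lie in $\mathcal H$. By (5) and (6), every witness is admissible.

### A.2 Hessian of the Objective

Let $\mathcal T$ be the integral operator of $k$ on $L^2(\widetilde Q)$. By the Woodbury identity, the empirical version of $\langle\cdot,\cdot\rangle_\lambda$ has reproducing kernel
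$$K(x,y)=\tfrac1\lambda k(x-y)-\tfrac\kappa\lambda\big\langle k(x-\cdot),(\lambda+\kappa\mathcal T)^{-1}k(y-\cdot)\big\rangle_{L^2(\widetilde Q)}.$$
This kernel is $C^2$, and $\widetilde D$ is its squared MMD. Differentiating gives $\nabla_iU=\nabla\widetilde h(x_i)$ and
$$\nabla^2U=\mathrm{diag}\big(\nabla^2\widetilde h(x_i)\big)_{i\le N}+W,\qquad W_{ij}=\tfrac1N\nabla_1\nabla_2K(x_i,x_j). \tag{7}$$

The matrix $NW$ is the Gram matrix of the functionals $u\mapsto\partial_au(x_i)$. Each has squared norm at most $\lambda^{-1}\sum\xi_a^2\hat k(\xi)$. Hence $W\succeq0$ and $\operatorname{tr}W\le\Lambda$. With (6), this gives $\|\nabla^2U\|_{\mathrm{op}}\le5\Lambda^{3/2}$.

## B Proofs

### B.1 Proof of Lemma 2.1

We have $\gamma\|\nabla^2U\|_{\mathrm{op}}\le1/2$. One step therefore decreases $U$ by at least $\frac\gamma2|\nabla U|^2=\frac{\gamma N}2\widetilde I$, which proves (2).

Condition on $\widetilde Q$. The lift of the update to $\mathbb R^{dN}$ is the identity minus a periodic contraction, so the update is a $C^1$ diffeomorphism of $\mathbb T^{dN}$. Let $H_t$ be the KL divergence from the joint law of the particles to $g^{\otimes N}$. A change of variables gives
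$$H_{t+1}-H_t=\mathbb E\Big[-\log\det(\mathrm{Id}-\gamma\nabla^2U)+\sum_i\log\frac{g(x_i^t)}{g(x_i^{t+1})}\Big].$$

Since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, the first term is at most $\gamma\Delta U+\gamma^2\|\nabla^2U\|_F^2$. Cauchy–Schwarz in Fourier space gives $\|\nabla^2\widetilde h(x)\|_F^2\le\Lambda\lambda\|\nabla\widetilde h\|_{\mathcal H}^2$. By (7),
$$\Delta U\le N\!\int\!\Delta\widetilde h\,dP_t+\Lambda,\qquad\|\nabla^2U\|_F^2\le2N\Lambda\lambda\|\nabla\widetilde h\|_{\mathcal H}^2+2\Lambda^2 .$$

By Taylor's formula, the second term is at most $\gamma N\int\nabla\log g\cdot\nabla\widetilde h\,dP_t+C_g\gamma^2N\widetilde I$. Using $2\gamma\Lambda\le1$ and $\gamma\le1$, we obtain
$$\frac{H_{t+1}-H_t}{\gamma N}\le\frac{2\Lambda}N+\mathbb E\Big[-\int L_g\widetilde h\,dP_t+2\gamma\Lambda\lambda\|\nabla\widetilde h\|_{\mathcal H}^2+C_g\widetilde I\Big].$$
Sum over $t<T$, use $H_T\ge0$ and $H_0=N\,\mathrm{KL}(p_0\|g)$, and average over $\widetilde Q$. This gives (3). ∎

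### B.2 Proof of Theorem 3.1

For a probability measure $P$, put
$$\rho=\varphi_\sigma*P,\qquad\widetilde q=\varphi_\sigma*\widetilde Q,\qquad u=\rho-\widetilde q,$$
$$B=1+\|\nabla u\|_2^2+\|\nabla\widetilde q\|_2^2,\qquad\zeta=\|\widetilde q-\varphi_\sigma*q\|_2 .$$
Then $\widetilde h=\varphi_\sigma*u$, $\widetilde D=\|u\|_2^2$ and $\|\nabla\widetilde h\|_{\mathcal H}=\|\nabla u\|_2$.

Each empirical Fourier coefficient has variance at most the inverse of the sample size. Since $N,n\ge\Lambda$, we get
$$\mathbb E\|\nabla\widetilde q\|_2^2\le\|\nabla q\|_2^2+1,\qquad\mathbb E\zeta^2\lesssim\sigma^{-d}/n\lesssim\sigma^2,\qquad\mathbb E\widetilde D(P_0)\lesssim1 .$$
Hence (2) gives $\mathbb A[\widetilde I]\lesssim1/(\gamma T)$. Next,
$$-\int\Delta\widetilde h\,dP=\int\nabla u\cdot\nabla\rho\ge\tfrac12\|\nabla u\|_2^2-\tfrac12\|\nabla\widetilde q\|_2^2 .$$
Apply (3) with $g=1$. As $2\gamma\Lambda\le1/50$ and $\mathrm{KL}(p_0\|1)\le\log\|p_0\|_2^2$, it yields $\mathbb A[B]\lesssim1$.

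Let $\delta=\widetilde I^{1/2}+\sigma^{1/2}B$. We have shown that $\mathbb A[\delta]\lesssim(\sigma+1/(\gamma T))^{1/2}$. By the monotonicity in (2), Proposition B.1 below and Jensen's inequality,
$$\mathbb E\widetilde D(P_T)\le\mathbb A[\widetilde D]\lesssim\big(\sigma+1/(\gamma T)\big)^{1/6}.$$
The theorem follows because $\|\rho-q\|_2\le\|u\|_2+\zeta+C\sigma\|\nabla q\|_2$. ∎

**Proposition B.1.** For every $P$, we have $\widetilde D\lesssim\delta+\delta^{1/3}+\zeta+\zeta^2$.

*Proof.* By the Poincaré inequality, $\|u\|_2^2$, $\|\rho\|_2^2$ and $\|\nabla\rho\|_2^2$ are all $\lesssim B$.

*Step 1: a commutator bound.* For a Lipschitz vector field $v$, we have $\int v\cdot\nabla\widetilde h\,dP=\int\nabla u\cdot\varphi_\sigma*(vP)$. The inequality $\mathrm{dist}(x,0)\,\varphi_\sigma(x)\lesssim\sigma\varphi_{2\sigma}(x)$ gives
$$|\varphi_\sigma*(vP)-v\rho|\lesssim\sigma\,\mathrm{Lip}(v)\,\varphi_{2\sigma}*P .$$
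Since $\|\varphi_{2\sigma}*P\|_2\le\|\rho\|_2$, we deduce
$$\Big|\int\rho\,v\cdot\nabla u\Big|\le\|v\|_\infty\widetilde I^{1/2}+C\sigma\,\mathrm{Lip}(v)B. \tag{8}$$

*Step 2: $u_+^2$ is nearly constant.* Let $\ell=\sqrt\sigma$ and write $f_\ell=\varphi_\ell*f$. The function $a=u_+/\rho$ takes values in $[0,1]$, because $\widetilde q\ge0$. Using $\|f(\cdot-y)-f\|_2\le|y|\|\nabla f\|_2$, we get
$$\|\rho a_\ell-u_+\|_2\le\|\rho a_\ell-(\rho a)_\ell\|_2+\|(u_+)_\ell-u_+\|_2\lesssim\ell\big(\|\nabla\rho\|_2+\|\nabla u\|_2\big).$$

Take any measurable field $v$ with $|v|\le1$. The field $a_\ell v_\ell$ is bounded by one and has Lipschitz constant $\lesssim1/\ell$. Applying (8) to it gives
$$\frac12\Big|\int v\cdot\nabla(u_+^2)_\ell\Big|=\Big|\int u_+\,v_\ell\cdot\nabla u\Big|\lesssim\widetilde I^{1/2}+(\sigma/\ell+\ell)B\lesssim\delta .$$
Thus $\|\nabla(u_+^2)_\ell\|_1\lesssim\delta$. Also $\|(u_+^2)_\ell-u_+^2\|_1\lesssim\ell\|u\|_2\|\nabla u\|_2\lesssim\delta$. With $c=\int u_+^2$, the $L^1$ Poincaré inequality now gives
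$$\delta':=\|u_+^2-c\|_1\lesssim\delta .$$

*Step 3: conservation of mass.* Let $b=\int u_+=\int u_-\le1$, $A=\{u\le0\}$ and $M=\|q\|_\infty$. Since $u_-\le\widetilde q\le M+|\widetilde q-\varphi_\sigma*q|$, we have
$$b\le M|A|+\zeta,\qquad\|u_-\|_2^2\le Mb+\zeta\|u_-\|_2 .$$
The second inequality implies $\|u_-\|_2^2\le2Mb+\zeta^2$.

On $A$ we have $u_+=0$, so $b^2|A|\le c|A|\le\delta'$. Hence $b^2(b-\zeta)\le M\delta'$, which gives $b\le\zeta+(M\delta')^{1/3}$. Finally, $c-b^2\le\|u_+-\sqrt c\|_2^2\le\delta'$. Therefore
$$\widetilde D=c+\|u_-\|_2^2\le\delta'+b+2Mb+\zeta^2,$$
and the claim follows. ∎

### B.3 Proof of Lemma 4.1

Since $\hat k\le1$ and $q$ is bounded below, $\|u\|_2\lesssim\|u\|_\lambda$ uniformly in $\sigma$ and $\lambda$. We use this throughout.

Inequality (10) below, with $u=h$, gives $S\ge G/2-C_1(D+\varepsilon^2)$ for some $C_1\ge1$. Proposition B.4 with $\theta=1/(4C_1)$ gives $D\le G/(4C_1)+C(I+\varepsilon^2)$. Together these imply $G\le4S+C(I+\varepsilon^2)$. Hence
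$$D+G\le2G+C(I+\varepsilon^2)\le8S+C'(I+\varepsilon^2).\qquad∎$$

**Proposition B.2.** For every smooth function $v$ and finite signed measure $\nu$,
$$\|v\nu\|_k\le C_v\Big(\|\nu\|_k+\varepsilon\sqrt{\lambda/\Lambda}\,\|\nu\|_{\mathrm{TV}}\Big).$$

*Proof.* We have
$$\|v\nu\|_k\le\sum_\omega|\hat v(\omega)|\,\|e_\omega\nu\|_k,\qquad\|e_\omega\nu\|_k^2=\sum_\xi\hat k(\xi)|\hat\nu(\xi-\omega)|^2 .$$
For the Matérn kernel, $\hat k(\xi)\le2^s(1+|\omega|^2)^s\,\hat k(\xi-\omega)$. The claim follows from the rapid decay of $\hat v$.

For the Gaussian kernel, first let $|\omega|\le\sigma^{-1/2}$. If $|\xi|\le\sigma^{-3/2}$, then $\hat k(\xi)\le e^3\hat k(\xi-\omega)$. The remaining $\xi$ have total weight $\sum\hat k(\xi)\lesssim\sigma^{-d}e^{-1/(2\sigma)}$.

For $|\omega|>\sigma^{-1/2}$, use $\|e_\omega\nu\|_k\lesssim\sigma^{-d/2}\|\nu\|_{\mathrm{TV}}$. The sum of $|\hat v(\omega)|$ over these $\omega$ vanishes faster than every power of $\sigma$.

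Both remainders are therefore at most $C_v\sigma^{m+d/2+1}\|\nu\|_{\mathrm{TV}}$, and $\sigma^{m+d/2+1}\asymp\varepsilon\sqrt{\lambda/\Lambda}$. ∎

**Proposition B.3.** For every admissible $u$ and smooth vector field $v$,
$$\Big|\int v\cdot\nabla u\,d(P-Q)\Big|\le C_v\|\nabla u\|_\lambda(\sqrt D+\varepsilon), \tag{9}$$
$$\Big|\int L_qu\,dP-\langle\nabla u,\nabla h\rangle_\lambda\Big|\le C\|\nabla u\|_\lambda(\sqrt D+\varepsilon). \tag{10}$$

*Proof.* By (5), $\|r\|_k=\lambda\|h\|_{\mathcal H}\le\sqrt{\lambda D}$. Proposition B.2 and (6) then give
$$\Big|\int v\cdot\nabla u\,dr\Big|\le\|\nabla u\|_{\mathcal H}\|vr\|_k\le C_v\|\nabla u\|_\lambda(\sqrt D+\varepsilon). \tag{11}$$
Since $P-Q=\kappa hQ+r$, inequality (9) follows by applying Cauchy–Schwarz to the term $\kappa hQ$.

Integration by parts gives $\int(L_qu)(1+\kappa h)\,dQ=\kappa\int\nabla u\cdot\nabla h\,dQ$. By (5), $-\int\Delta u\,dr=\lambda\langle\nabla u,\nabla h\rangle_{\mathcal H}$. Hence
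$$\int L_qu\,dP=\langle\nabla u,\nabla h\rangle_\lambda-\int\nabla\log q\cdot\nabla u\,dr,$$
and (10) follows from (11). ∎

**Proposition B.4.** For every $\theta>0$ there are $c_0,C>0$ such that $\lambda\sigma^2\le c_0$ implies $D\le\theta G+C(I+\varepsilon^2)$ for all $P$.

*Proof.* For $M\ge1$, Parseval's identity and the bounds on $q$ give $\|h-\Pi_Mh\|_\lambda\le C\sqrt G/M$. By (4),
$$D=\int\Pi_Mh\,d(P-Q)+\langle h,h-\Pi_Mh\rangle_\lambda\le C_M\sqrt D+C\sqrt{DG}/M .$$
Therefore
$$D\le CG/M^2+C_M. \tag{12}$$
Since $\langle h,1\rangle_\lambda=0$, we also have $D\le\|h-\hat h(0)\|_\lambda^2$. As $1/\hat k\le C_M$ on $|\xi|\le M$, this gives
$$D\le CG/M^2+C_M\sum_{0<|\xi|\le M}|\hat h(\xi)|^2. \tag{13}$$

For $\xi\ne0$, the field $v=\xi e_{-\xi}/q$ satisfies $\int v\cdot\nabla h\,dQ=i|\xi|^2\hat h(\xi)$ and $|\int v\cdot\nabla h\,dP|\le C_\xi\sqrt I$. By (9),
$$|\hat h(\xi)|^2\le C_\xi\big(I+G(D+\varepsilon^2)\big).$$
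Fix $M$ so large that $C/M^2\le\theta/2$ in (12) and (13). For some $C_2$, we obtain
$$D\le\tfrac\theta2G+C_2\min\big\{1,\ I+G(D+\varepsilon^2)\big\}.$$
This proves the claim if $G\ge2C_2/\theta$, and also if $D+\varepsilon^2\le\theta/(2C_2)$.

In the remaining case,
$$G<2C_2/\theta,\qquad D\le2C_2,\qquad D+\varepsilon^2>\theta/(2C_2).$$
By Proposition B.5, no sequence of such instances has $I+\varepsilon^2+\lambda\sigma^2\to0$. This sum is therefore at least some $2c_0>0$ throughout the case. If $\lambda\sigma^2\le c_0$, then $I+\varepsilon^2\ge c_0$, so $D\le(2C_2/c_0)(I+\varepsilon^2)$. ∎

**Proposition B.5.** Consider a sequence $(P_j,\sigma_j,\lambda_j)$ for which $D_j$ and $G_j$ are bounded and $I_j+\varepsilon_j^2+\lambda_j\sigma_j^2\to0$. Then $D_j\to0$.

*Proof.* The witnesses $h_j$ are bounded in $W^{1,2}$. From any subsequence we can extract a further one along which $\lambda_j\to\lambda\in[0,1]$ and $h_j\to h$, strongly in $L^2$ and weakly in $W^{1,2}$. Put $\kappa=1-\lambda$ and $w=\kappa q+\lambda>0$. The identity $\langle h_j,1\rangle_{\lambda_j}=0$ gives $\int wh=0$ in the limit.

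Fix $\omega\in\mathbb Z^d$ and $M\ge1$. By (5),
$$\int e_\omega\nabla h_j\,dP_j=\int e_\omega\nabla h_j\,\big[(1+\kappa_jh_j)q+\Pi_Mr_j\big]+\int e_\omega\nabla h_j\,d(r_j-\Pi_Mr_j).$$
The left side has modulus at most $\sqrt{I_j}$, and so tends to zero.

For each $\xi$, we have $\lambda_j/\hat k_j(\xi)=\lambda_j+O_\xi(\lambda_j\sigma_j^2)\to\lambda$. Hence $\Pi_Mr_j\to\lambda\Pi_Mh$ uniformly. The first term on the right thus tends to $\int e_\omega\nabla h\,[(1+\kappa h)q+\lambda\Pi_Mh]$.

For the last term, note that
$$\|r_j-\Pi_Mr_j\|_{k_j}\le\sqrt{\lambda_jG_j}/M,\qquad\|r_j-\Pi_Mr_j\|_{\mathrm{TV}}\le C_M\sqrt{\Lambda_j}.$$
By Proposition B.2, its modulus is at most $C_\omega\sqrt{G_j}\,(\sqrt{G_j}/M+C_M\varepsilon_j)$.

Let $j\to\infty$ and then $M\to\infty$. Every Fourier coefficient of the integrable field $(q+wh)\nabla h$ vanishes, so this field is zero almost everywhere. On $\{h>0\}$ we have $q+wh>0$. Hence $\nabla h_+=0$, and $h_+$ is constant. Since $\int wh=0$, the constant is zero, and then $h=0$.

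Finally, (13) gives $\limsup D_j\le C\sup_jG_j/M^2$ for every $M$. ∎

### B.4 Proofs of Theorems 4.2 and 4.3

Let $\widetilde S=\int L_q\widetilde h\,dP$ and $\chi=\widetilde h-h$, and let $\zeta$ be as in Proposition B.6 below. Applying (10) to $\chi$, and using $\|\nabla\chi\|_\infty^2\le\Lambda\|\nabla\chi\|_\lambda^2$, we get
$$|\widetilde S-S|\lesssim\zeta(\sqrt G+\sqrt D+\varepsilon),\qquad I\le2\widetilde I+C\Lambda\zeta^2 .$$
Insert these bounds in Lemma 4.1 and absorb $(D+G)/2$ by Young's inequality. For every $P$,
$$D+G\le16\widetilde S+C(\widetilde I+\Lambda\zeta^2+\varepsilon^2). \tag{14}$$

*Proof of Theorem 4.2.* If $\nabla U=0$, then $\widetilde I=0$. By (7), $\widetilde S=(\operatorname{tr}W-\Delta U)/N\le\Lambda/N$. Hence (14) gives
$$D+G\lesssim\Lambda/N+\Lambda\zeta^2+\varepsilon^2$$
simultaneously for all such configurations. Here $\mathbb E[\Lambda\zeta^2]\lesssim\Lambda^4/n$. For finite $n$, the first bound of the theorem is thus to be read in expectation over the sample, with the supremum over configurations inside the expectation. For $n=\infty$ it is deterministic.

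For the second claim, let $\psi=\kappa qf+\lambda(1-\sigma^2\Delta)^sf$, which is smooth. By (4), $\int f\,d(P-Q)=\int h\psi$. After adding a constant to $f$, we may assume $\int\psi=0$. The field $v=q^{-1}\nabla(-\Delta)^{-1}\psi$ then satisfies $\int h\psi=\int v\cdot\nabla h\,dQ$. Since $\nabla h$ vanishes on the support of $P$, (9) bounds this by $C_v\sqrt{GD}\lesssim C_v\Lambda/N$. ∎

*Proof of Theorem 4.3.* By (4), $\sqrt{D(P)}$ is the dual norm of $P-Q$. Hence
$$\sqrt{D(P_0)}\le C\|p_0-q\|_2+\lambda^{-1/2}\|P_0-p_0\|_k,$$
so that $\mathbb ED(P_0)\lesssim1+\Lambda/N$. Proposition B.6, inequality (2) and $\gamma T\ge1$ give
$$\mathbb A[\widetilde I]\lesssim\frac1{\gamma T}+\frac\Lambda N+\mathbb E\zeta^2 .$$

Average (14) and apply (3) with $g=q$. We have $\mathrm{KL}(p_0\|q)\le\log\int p_0^2/q\lesssim1$ and $\lambda\|\nabla\widetilde h\|_{\mathcal H}^2\le2G+C\zeta^2$. Therefore
$$\mathbb A[D]+\mathbb A[G]\le64\gamma\Lambda\,\mathbb A[G]+C\Big(\frac1{\gamma T}+\frac\Lambda N+\frac{\Lambda^4}n+\varepsilon^2\Big).$$
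Since $64\gamma\Lambda\le1$, the terms in $G$ can be dropped. Finally, $\mathbb E\widetilde D(P_T)\le\mathbb A[\widetilde D]$ by (2). Proposition B.6 turns this into $\mathbb ED(P_T)\lesssim\mathbb A[D]+\mathbb E\zeta^2$. ∎

**Proposition B.6.** There is a random variable $\zeta$, depending only on $\widetilde Q$, with $\mathbb E\zeta^2\lesssim\Lambda^3/n$ and such that, for all $P$,
$$\|\chi\|_\lambda+\|\nabla\chi\|_\lambda\lesssim\zeta,\qquad|\widetilde D-D|\le D/2+C\zeta^2 .$$

*Proof.* Let $z=\widetilde Q-Q$ and $\|\nu\|_{k,1}^2=\sum(1+|\xi|^2)\hat k|\hat\nu|^2$. Define
$$Z^2=\sum_{\xi,\xi'}(1+|\xi|^2)\hat k(\xi)\hat k(\xi')|\hat z(\xi-\xi')|^2,\qquad\zeta=3\sqrt\Lambda\,Z/\lambda .$$
Since $\mathbb E|\hat z(\xi)|^2\le1/n$, we have $\mathbb EZ^2\le(\lambda\Lambda)^2/n$, and so $\mathbb E\zeta^2\le9\Lambda^3/n$.

Cauchy–Schwarz gives $\|uz\|_{k,1}\le\|u\|_{\mathcal H}Z$ for $u\in\mathcal H$. By (6), $\|1+\kappa\widetilde h\|_{\mathcal H}\le3\sqrt{\Lambda/\lambda}$. With $\nu=(1+\kappa\widetilde h)z$, both $\|\nu\|_{k,1}$ and $\|z\|_k$ are therefore at most $\sqrt\lambda\,\zeta$.

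Subtracting (4) from its empirical version gives $\langle\chi,u\rangle_\lambda=-\int u\,d\nu$. Hence $\|\chi\|_\lambda\le\zeta$. For a trigonometric polynomial $u$, apply this identity to $\partial_au$ and integrate by parts:
$$\langle\partial_a\chi,u\rangle_\lambda=\int\partial_au\,d\nu-\kappa\int\chi u\,\partial_aq .$$
The right side is $\lesssim\zeta\|u\|_\lambda$ in modulus. By density, $\|\partial_a\chi\|_\lambda\lesssim\zeta$.

Finally, $\widetilde D=\int\widetilde h\,d(P-\widetilde Q)=D+\langle h,\chi\rangle_\lambda-\int\widetilde h\,dz$. Thus $|\widetilde D-D|\le2\zeta\sqrt D+\zeta^2\le D/2+3\zeta^2$. ∎

### B.5 Proof of Theorem 5.1

Take the measures of Proposition B.7 below with $\theta=\sigma^2j^2$, for a large integer $j$. Lift them uniformly through the map $x\mapsto(jx_1,jx_2)$ from $\mathbb T^d$ to $\mathbb T^2$. This moves the Fourier coefficient at $\xi$ to $(j\xi,0,\dots,0)$. The new witness is therefore the old one composed with this map.

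We obtain a smooth positive target $Q$ and a measure $P^\star\ne Q$ carried by finitely many sets $\{z_a\}\times\mathbb T^{d-2}$. Its witness $h^\star$ depends only on $x'=(x_1,x_2)$ and has a non-degenerate minimum at each $z_a$. Choose $b,c_1>0$ such that the tubes $\mathcal B_a=\{|x'-z_a|\le b\}$ are disjoint and $\nabla_{x'}^2h^\star\succeq2c_1\mathrm{Id}$ on them.

We have $\|h_P-h^\star\|_{C^2}\le C_\sigma\|P-P^\star\|_k$. Hence there is $\eta\in(0,\frac12\|P^\star-Q\|_k]$ such that $\|P-P^\star\|_k\le\eta$ implies
$$\nabla_{x'}^2h_P\succeq c_1\mathrm{Id}\ \text{ on }\mathcal B_a,\qquad|\nabla_{x'}h_P|\le c_1b\ \text{ on }\{x'=z_a\}.$$
For such $P$, one step of (1) sends a point of $\mathcal B_a$ to a point with $|x'-z_a|\le(1-\gamma c_1)b+\gamma c_1b=b$. No particle leaves its tube.

Suppose that $\|P_{t'}-P^\star\|_k\le\eta$ for all $t'<t$. Then $P_t(\mathcal B_a)\ge P_0(\mathcal B_a)$ for every $a$. Also $D(P_t)\le D(P_0)$, since the proof of (2) applies to any initialization. As $h^\star\ge h^\star(z_a)$ on $\mathcal B_a$,
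$$\begin{aligned}\|P_t-P^\star\|_k^2&=D(P_t)-D(P^\star)-2\int h^\star d(P_t-P^\star)\\&\le D(P_0)-D(P^\star)+4\|h^\star\|_\infty\sum_a\big(P^\star(\mathcal B_a)-P_0(\mathcal B_a)\big)_+ .\end{aligned}$$
The last line tends to zero as $P_0\to P^\star$ weakly. It is therefore at most $\eta^2$ on some weakly open neighbourhood $\mathcal O$ of $P^\star$. By induction, $\|P_t-P^\star\|_k\le\eta$ for all $t$. The theorem follows with $c=\frac12\|P^\star-Q\|_k$. ∎

**Proposition B.7.** On $\mathbb T^2$, let $\hat k(\xi)=e^{-\theta|\xi|^2}$. For all large $\theta$, there are a target $Q$ with a smooth positive density and an eight-point measure $P^\star$ whose atoms are non-degenerate local minima of $k*(P^\star-Q)$.

*Proof.* Write points as $(x,y)$. Call a function or measure *symmetric* if it is invariant under $y\mapsto-y$ and $y\mapsto y+\pi$. Let $\Pi=\Pi_{\sqrt5}$. The symmetric real functions with frequencies $|\xi|^2\le5$ form the space
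$$V=\{A(x)+B(x)\cos2y:\ \deg A\le2,\ \deg B\le1\},$$
where $A$ and $B$ are trigonometric polynomials. All other frequencies of a symmetric measure satisfy $|\xi|^2\ge8$.

*Step 1: a model witness.* Let
$$\psi=\cos2x+2\cos x\cos2y+\tau\sin x\in V .$$
For $\tau=0$, it has local minima with Hessian $\mathrm{diag}(3,4)$ at $x=\pm2\pi/3$, $y\in\{0,\pi\}$, and at $x=\pm\pi/3$, $y=\pm\pi/2$. For small $\tau$, these minima persist on the same horizontal lines, with abscissae
$$\alpha_\pm=\pm\tfrac{2\pi}3+\tfrac\tau6+O(\tau^2),\qquad\beta_\pm=\pm\tfrac\pi3-\tfrac\tau6+O(\tau^2).$$
Fix a small $\tau>0$, so that $\alpha_++\alpha_-\not\equiv\beta_++\beta_-\pmod{2\pi}$. Let $P^\circ$ be uniform on these eight points.

*Step 2: no non-zero $f\in V$ with $f\ge0$ vanishes on all eight points.* For such an $f$, the polynomial $A+B$ is non-negative, has degree at most two, and has double zeros at $\alpha_\pm$. The same holds for $A-B$ at $\beta_\pm$. Hence
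$$A+B=c_+\prod_\pm\big(1-\cos(x-\alpha_\pm)\big),\qquad A-B=c_-\prod_\pm\big(1-\cos(x-\beta_\pm)\big),$$
with $c_\pm\ge0$. Since $\deg B\le1$, the coefficients of $e^{2ix}$ agree:
$$c_+e^{-i(\alpha_++\alpha_-)}=c_-e^{-i(\beta_++\beta_-)}.$$
The two phases differ, so $c_+=c_-=0$ and $f=0$.

*Step 3: prescribing low frequencies.* Consider the convex set of all $\Pi q$, where $q$ is a smooth positive symmetric density. We claim that $\Pi P^\circ$ lies in its interior within $\{f\in V:\int f=1\}$.

Otherwise, separation gives a non-constant $f\in V$ with $\int f\,dP^\circ\le\inf_q\int fq=\min f$. Then $f-\min f$ contradicts Step 2. Using barycentric coordinates in a small simplex around $\Pi P^\circ$, we obtain a continuous right inverse $\mathcal R$ of $\Pi$ near $\Pi P^\circ$. Its values are smooth positive symmetric densities.

*Step 4: a fixed point.* Let $z$ range over a small closed cube centred at $(\alpha_\pm,\beta_\pm)\in\mathbb R^4$, and let $P_z$ be the corresponding symmetric eight-point measure. Take the cube so small that $\nabla^2\psi\succ0$ on the segments swept by the atoms.

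Define $\psi_\theta\in V$ by $\hat\psi_\theta(\xi)=e^{-\theta(5-|\xi|^2)}\hat\psi(\xi)$. It has mean zero, and $\|\psi_\theta\|_2\le\|\psi\|_2$. After shrinking the cube, there is $a>0$, independent of $\theta$, for which
$$Q_z=\mathcal R(\Pi P_z-a\psi_\theta)$$
is defined on the whole cube. The witness $h_z=k*(P_z-Q_z)$ then satisfies
$$h_z=ae^{-5\theta}\psi+O(e^{-8\theta})\qquad\text{in }C^2,\text{ uniformly in }z.$$

For large $\theta$, the Hessian of $h_z$ is therefore positive definite on each segment. Its restriction to the segment has a unique minimizer, which is interior and depends continuously on $z$. These minimizers define a continuous map from the cube to itself. By Brouwer's theorem, it has a fixed point $z^\star$.

At the atoms of $P_{z^\star}$, the $x$-derivative of $h_{z^\star}$ vanishes by construction, and the $y$-derivative vanishes by symmetry. We take $P^\star=P_{z^\star}$ and $Q=Q_{z^\star}$. ∎
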